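# THE OPTIMAL WORST-CASE RATE FOR THE VOLUME OF A CONVEX BODY FROM FIXED RAYS, AND THE LIMITS OF THE NUCLEATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The volume of a convex body $K$ with $rB^n\subset K\subset RB^n$ and $R\ge 2r$ is to be estimated from its radial function in $N$ directions fixed in advance. The smallest possible worst-case error is shown to be
$$R^n\min\{(R/r)^{1/(n-1)}N^{-2/(n-1)},\,N^{-2/n}\},$$
up to factors depending only on $n$. No smoothness is assumed. For $n\ge3$, this order is attained by the convex hull of the origin and the measured boundary points, for one design that does not depend on $r$ or $R$. The Nucleator attains the optimal order in the plane but not in space: for $n=3$ and $N\ge(R/r)^3$, every choice of directions and real weights loses a factor of order at least $\log(R/r)$. For origin-symmetric convex bodies in the unit ball of $\mathbb R^3$, with no prescribed inner radius, the loss is a power of $N$. Up to logarithmic factors, the best Nucleator then has error $N^{-3/4}$ and the convex hull has error $N^{-1}$.

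Keywords: Convex body; Discrepancy; Minimax error; Nucleator; Stereology.

## 1. INTRODUCTION

Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body with the origin $o$ in its interior. We study how well its volume $\lambda_n(K)$ is determined by the radial function $\rho_K$ on a finite set $X\subset S^{n-1}$, chosen before any measurement is made. The standard stereological estimator is the *Nucleator* (Gundersen, 1988),
$$\widehat V_w(K;X)=\frac1n\sum_{x\in X}w_x\,\rho_K(x)^n. \tag{1.1}$$
We allow arbitrary real weights, so the Bayesian weights $W_*$ and the normalized weights $W_0$ of Dare (2026) are included. A nonlinear competitor is the volume of
$$K_X=\operatorname{conv}\big(\{o\}\cup\{\rho_K(x)x:x\in X\}\big).$$
For a class $\mathbb K$ of bodies, put
$$e_N(\mathbb K)=\inf_{\#X\le N}\ \inf_{A:\mathbb R^X\to\mathbb R}\ \sup_{K\in\mathbb K}\big|\lambda_n(K)-A(\rho_K|_X)\big|,$$
and define $e_N^{\rm nuc}(\mathbb K)$ by restricting $A$ to the form (1.1). Our classes are rotation invariant, so these numbers are also the best uniform pathwise (100%) bounds for randomly rotated designs.

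Dare (2026) obtained pathwise bounds on the class $\mathbb K(r,R)$ of convex bodies with $rB^n\subset K\subset RB^n$. Write $\kappa=R/r$. For $n=2$, the bound there has order $R^2\kappa/N$. For $n=3$, it requires $\rho_K\in W^{2,\infty}(S^2)$ and $\|\Delta_{S^2}\rho_K\|_\infty\le L$, and has order $(R^3\kappa^2+R^2L)/N$ for well-spread designs. Dare points out that the three-dimensional bounds are conservative when $\kappa$ or $L$ is large.

We determine how far such bounds can be improved. Theorem 3.1 gives the order of $e_N(\mathbb K(r,R))$ for all $n$, all $N$ and all $\kappa\ge2$. In space, it is $R^3\min\{\sqrt\kappa/N,\,N^{-2/3}\}$.

The exponents at the two ends of the range of $\kappa$ are familiar. With $d=n-1$, the rate $N^{-2/d}$ is that of quadrature for convex functions on a $d$-dimensional cube (Katscher *et al.*, 1996). The rate $N^{-2/(d+1)}$ is the lower bound of Schmidt (1975) for discrepancy with respect to convex sets, which is attained up to logarithms (Stute, 1977; Beck, 1988). Applying convex-function quadrature directly gives a factor $\kappa$, see Corollary 2.3. To our knowledge, the correct factor $\kappa^{1/d}$ and the transition between the two rates are new.

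We then ask whether the Nucleator can attain the optimum. For a convex symmetric class of integrands, linear rules are optimal by Smolyak's theorem (Bakhvalov, 1971). The functions $\rho_K^n$ do not form such a class, and in $\mathbb R^3$ the answer is negative. Theorem 4.1 shows that every Nucleator loses a factor $\log\kappa$ when $N\ge\kappa^3$. Theorem 4.2 shows that it loses a power of $N$ on origin-symmetric bodies with no prescribed inner radius.

All results concern worst-case absolute error and non-adaptive directions. The designs used for the convex hull come from probabilistic existence arguments, and constants are not made explicit.

Section 2 collects the tools, and Section 3 proves the optimal rate. Section 4 treats the Nucleator in three dimensions and ends with the proof of Theorem 4.1.

## 2. PRELIMINARIES ON GAUGES AND CHARTS

Throughout, $d=n-1$, $I=[-1,1]^d$ and $\kappa\ge2$. By scaling, we take $R=1$ in all proofs. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $n$. We write $|\cdot|$ for both Euclidean norm and Lebesgue measure, and $aQ$ for the dilate of a parallelotope $Q$ about its centre. Standard facts from convexity can be found in Schneider (2014).

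The bodies in $\mathbb K(1/\kappa,1)$ correspond to their gauges, the sublinear functions $G$ with $|x|\le G(x)\le\kappa|x|$. The function $g(y)=G(y,1)$ on $\mathbb R^d$ is convex, $\kappa$-Lipschitz and at least $1$. A direction $x=(x',x_n)$ with $x_n>0$ gives the *node* $y=x'/x_n$, and $\rho_K(x)^n=x_n^{-n}g(y)^{-n}$. The part of $K$ in the cone over $S\times\{1\}$ has volume $n^{-1}\int_Sg^{-n}$. The $2n$ facets of $[-1,1]^n$ give $2n$ such charts.

Let $\bar g(y)$ be the least value of $\sum a_ig(y_i)$ over all representations of $y$ as a convex combination $\sum a_iy_i$ of nodes, and let $\bar g(y)=\infty$ if there is none. Then $\bar g\ge g$ and $(y,1)/\bar g(y)\in K_X$. Splitting according to the size of $g$ gives
$$\lambda_n(K\setminus K_X)\le\sum_{\rm charts}\ \sum_{j\ge0}2^{-jn}\int_{I\cap\{2^j\le g<2^{j+1}\}}\min\{1,2^{-j}(\bar g-g)\}. \tag{2.1}$$

All our lower bounds use the following perturbation. Let $\mathcal B$ be the set of smooth functions with compact support in the open unit ball of $\mathbb R^d$ and $C^2$ norm at most $1$.

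**Lemma 2.1.** *Let $K_0$ have gauge $G_0\ge\frac32|\cdot|$, and let $p_j+A_jB^d$ be finitely many disjoint ellipsoids, called cells. Suppose that each function $\xi\mapsto g_0(p_j+A_j\xi)$ has $C^2$ norm at most $a$ and Hessian at least $a^{-1}\mathrm{Id}$ on $B^d$. There is $c_a>0$, depending only on $a$ and $n$, with the following property. For every*
$$\phi=\sum_j\phi_j\big(A_j^{-1}(\cdot-p_j)\big),\qquad \phi_j\in\mathcal B,$$
*there is a convex body $K$ whose gauge satisfies $g^{-n}=g_0^{-n}+c_a\phi$, $|G-G_0|\le\frac14|\cdot|$, and $G=G_0$ on $\{x_n\le0\}$. If $K_0=-K_0$, mirroring the change in $\{x_n<0\}$ gives a symmetric convex body.*

*Proof.* In cell coordinates, $g=(g_0^{-n}+c_a\phi)^{-1/n}$ differs from $g_0$ by $O_a(c_a)$ in $C^2$. For small $c_a$, it is therefore convex and $|g-g_0|\le1/4$. Put $G(x)=x_ng(x'/x_n)$ for $x_n>0$. This function is convex on the open half-space, and equals $G_0$ outside the cone over the compact support of $\phi$. So $G$ is continuous, and locally convex away from $o$, hence convex. The mirrored version is identical. □

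The volumes of $K$ and $K_0$ differ by $c_an^{-1}\int\phi$. Their Nucleator errors differ by $c_an^{-1}\mu(\phi)$, where
$$\mu(\phi)=\sum_{x\in X,\ x_n>0}w_xx_n^{-n}\phi(x'/x_n)-\int\phi. \tag{2.2}$$

Our main example is a rounded cone with its apex near $o$. Let $\delta_0\le1/100$ be a small constant, $\delta_0/\kappa\le\delta\le\delta_0$, and $z\in5B^d$. Put
$$G_0(x)=\tfrac32|x|+\frac{\delta_0}{120}\Big(q+\sqrt{x_n^2+q^2}\Big),\qquad q=\frac{|x'-x_nz|-x_n}{\delta}. \tag{2.3}$$
The bracket is sublinear in $(x_n,q)$ and nondecreasing in $q$, so $G_0$ is sublinear. The bracket lies between $0$ and $15|x|/\delta$. Hence $G_0+\frac14|x|\le(\frac74+\frac\kappa8)|x|\le\kappa|x|$, and both bodies in Lemma 2.1 belong to $\mathbb K(1/\kappa,1)$.

For $u\in S^{d-1}$, let $A_u$ multiply $u$ by $\delta$ and $u^\perp$ by $\sqrt\delta$. If $U\subset S^{d-1}$ is $3\sqrt\delta$-separated, the cells
$$z+u+A_uB^d,\qquad u\in U, \tag{2.4}$$
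are disjoint. In cell coordinates $\xi=\xi_1u+\xi'$ with $\xi'\perp u$, the function $q$ tends to $\xi_1+|\xi'|^2/2$ in $C^2(B^d)$ as $\delta\to0$. The first two derivatives of $q\mapsto q+\sqrt{1+q^2}$ are positive, so the limiting composition has a positive definite Hessian. We can thus fix $\delta_0$ so that Lemma 2.1 applies with $a\lesssim1$.

For upper bounds, we use dyadic subcubes $Q$ of $I$, with sides $\ell_Q$. For a convex $g$ on $\mathbb R^d$ and an integer $a\ge1$, set
$$v_a(Q)=\ell_Q^{d-1}\operatorname{diam}\partial g(aQ),$$
where $\partial g$ is the subdifferential. Call $Q$ *exposed* if one of the $3^d$ cubes of side $\ell_Q$ forming $3Q$ contains no node.

**Lemma 2.2.**

(i) *If $Q\subset P$, then $v_a(Q)\le(\ell_Q/\ell_P)^{d-1}v_a(P)$.*

(ii) *The sum of $v_a(Q)$ over the cubes $Q\subset P$ of a given side is at most $C_av_{3ad}(P)$. For $P=I$, it is $O_a(\operatorname{Lip}g)$.*

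(iii) *If $Q$ is not exposed, then $\bar g-g\lesssim\ell_Q\operatorname{diam}\partial g(3Q)$ on $Q$.*

*Proof.* Part (i) follows from $aQ\subset aP$.

For (ii), let $Q$ have centre $y$ and side $\ell$, and let $k=ad$. Put
$$\Delta_Q=\sum_{i=1}^d\big[g(y+k\ell e_i)+g(y-k\ell e_i)-2g(y)\big].$$
After subtracting a supporting affine function at $y$, we have $0\le g\le\Delta_Q$ on the convex hull of the points $y\pm k\ell e_i$. This hull contains $2aQ$, so $\operatorname{diam}\partial g(aQ)\lesssim\Delta_Q/\ell$. Along a row of cubes in direction $e_i$, the $i$th second differences telescope to at most $k^2\ell\operatorname{diam}\partial g(3adP)$. There are $(\ell_P/\ell)^{d-1}$ rows in each direction, which gives (ii).

In (iii), each closed orthant with apex $y\in Q$ contains a node in $3Q$. So $y$ is a convex combination of such nodes. Comparing $g$ with a supporting affine function at $y$ gives the bound. □

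This already removes the smoothness assumption from Dare's three-dimensional bound, and improves the planar rate to $N^{-2}$.

**Corollary 2.3.** *There is a Nucleator with at most $N$ directions and positive weights summing to the area of $S^{n-1}$ whose error on $\mathbb K(r,R)$ is $\lesssim R^n\kappa N^{-2/d}$. For $n=2$, its error is also $\lesssim R^2/N$.*

*Proof.* The claim is trivial for bounded $N$. Otherwise, apply the midpoint rule with cubes of side $\ell\asymp N^{-1/d}$ to $g^{-n}$ in each chart. For a convex function, its error on $Q$ is $\lesssim\ell^2v_1(Q)$. Now $g^{-n}=(g^{-n}+ng)-ng$ is a difference of convex $n\kappa$-Lipschitz functions, so Lemma 2.2(ii) gives the first bound. For $n=2$, the function $g^{-2}$ has total variation at most $2$, which gives the second. The case $K=B^n$ shows that normalizing the weights changes the estimate by $O(\ell^2)$. □

## 3. THE OPTIMAL DETERMINISTIC BOUND

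**Theorem 3.1.** *For $n\ge2$, $N\ge1$ and $\kappa=R/r\ge2$,*
$$e_N(\mathbb K(r,R))\asymp R^n\min\{\kappa^{1/(n-1)}N^{-2/(n-1)},\,N^{-2/n}\}. \tag{3.1}$$
*For $n=2$, this order is attained by a Nucleator. For $n\ge3$, it is attained by $\lambda_n(K_X)$ for a set $X$ depending only on $n$ and $N$.*

Since $K_X\subset K$, for $n\ge3$ this gives an interval with left endpoint $\lambda_n(K_X)$ and length of order (3.1) that contains $\lambda_n(K)$ for every rotation of $X$.

The lower bound combines the usual bump-function argument with Schmidt's device of independent changes along a sphere. The upper bound needs two lemmas. The first shows that a convex function cannot exploit all the holes of a random design at once. It uses a hierarchical sparsity argument of the kind found in Gács (1986).

**Lemma 3.2.** *Let $d\ge2$, and let the nodes be the points in $3I$ of a Poisson process of intensity $\gamma>0$. There is a function $Z$ of the nodes, with $\mathbb Ee^{Z/2}\lesssim1$, such that*
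$$\int_I\min\{1,\bar g-g\}\lesssim(Z/\gamma)^{2/d}$$
*simultaneously for all convex $g:4I\to[0,3]$.*

*Proof.* For $\gamma<1$, take $Z=1$. Otherwise choose a dyadic side $\ell_0$ with $1\le\gamma\ell_0^d<2^d$. Level $k\ge0$ consists of the cubes of side $\ell_k=2^k\ell_0\le2$. The restriction of $g$ to $3I$ is $3$-Lipschitz, and we extend it to a convex $3$-Lipschitz function on $\mathbb R^d$.

A cube of level $k$ is exposed with probability at most $p_0=3^d\exp(-2^{kd})$. Split the level into $3^d$ classes according to position modulo $3$. Within a class, exposures are independent.

Fix a class and put $b_j=2^{3k+j}$. Generation $j$ consists of the cubes of side $\ell_kb_1\cdots b_j$, and $J$ is the last generation with side at most $2$. The *bad* cubes of generation $0$ are the exposed cubes of the class. A cube of generation $j\ge1$ is bad if it contains at least two bad cubes of generation $j-1$. By independence, this has probability at most $p_j=(b_j^dp_{j-1})^2$. The numbers $q_j=b_{j+1}^dp_j$ satisfy $q_j=b_{j+1}^dq_{j-1}^2$, whence
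$$2^{-j}\log q_j=\log p_0+d\sum_{i=0}^j2^{-i}\log b_{i+1}\le\log p_0+C(k+1).$$

Say that level $k$ *fails* if, for some class, a cube of generation $J$ is bad. This generation has fewer than $b_{J+1}^d$ cubes. So level $k$ fails with probability at most
$$3^d\min\{1,q_J\}\le C^{k+1}\exp(-2^{kd}).$$
Let $k^*$ be the largest failing level, or $0$ if there is none. Then $Z=2^{dk^*}$ satisfies $\mathbb Ee^{Z/2}\lesssim1$.

Let $S_k$ be the sum of $v_7(Q)$ over the exposed cubes of level $k$. Always $S_k\lesssim1$. Suppose that level $k$ does not fail. Then each exposed cube of a given class lies in a bad cube $P'$ of some generation $j-1$ whose ancestor $P$ of generation $j$ is not bad. Each such $P$ contains only one $P'$. By Lemma 2.2(i) and (ii), the cubes in $P'$ contribute $\lesssim v_{21d}(P')\le b_j^{-1}v_{21d}(P)$. Summing over $P$, $j$ and the classes gives $S_k\lesssim8^{-k}$.

If $I$ is exposed, then $\ell_{k^*}=2$ and the assertion is trivial. Otherwise, each point lies in an unexposed cube of level $0$, or in an exposed cube $Q$ whose dyadic parent is unexposed. The triple of that parent lies in $7Q$. Lemma 2.2 now gives
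$$\int_I(\bar g-g)\lesssim\ell_0^2+\sum_k\ell_k^2S_k\lesssim\ell_{k^*}^2\lesssim(Z/\gamma)^{2/d}.\qquad\square$$

The second lemma is a covering by Macbeath regions, in the tradition of Bárány and Larman (1988) and Arya *et al.* (2017). We also need to limit the number of coverings. For this we use the theorem of Bronshtein (1976): for $m\ge2$ and $0<\varepsilon\le1$, the convex bodies in a fixed cube of $\mathbb R^m$ have an $\varepsilon$-net in the Hausdorff metric with at most $\exp(C\varepsilon^{-(m-1)/2})$ members. The *depth* of a point of a convex body is its distance from the boundary.

**Lemma 3.3.** *Let $d\ge2$ and $0<t\le1$. There is a list of at most $\exp(Ct^{-(d-1)/2})$ families $\mathcal F$ of parallelotopes with the following properties.*

(i) *Each family satisfies $\#\mathcal F\lesssim t^{-(d-1)/2}$ and $\sum_{T\in\mathcal F}|T|\lesssim t$. Each of the sets $4T$, $T\in\mathcal F$, meets at most $C$ of the others.*

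(ii) *For every convex body $D\subset2I$, some family covers the points of depth in $[t,2t]$ and satisfies $4T\subset D$ for all its members.*

*Proof.* For each member $D_1$ of a $t/4$-net, put $D_0=\{y:y+\frac t4B^d\subset D_1\}$. If $D$ is within $t/4$ of $D_1$, then $D_0\subset D$. Moreover, the points of depth in $[t,2t]$ in $D$ belong to the set $W$ of points of depth in $[t/2,2t]$ in $D_0$. We construct one family for each $D_0$, taking it empty if $W$ is empty.

Put $M(x)=(D_0-x)\cap(x-D_0)$. Convexity gives
$$\tfrac12M(x)\subset M(z)\subset\tfrac32M(x)\qquad\text{for }z\in x+\tfrac12M(x). \tag{3.2}$$
The first inclusion is immediate. For the second, write $z=x+u/2$ with $u\in M(x)$, and note that $x\pm\frac23v=\frac23(z\pm v)+\frac13(x-u)$.

Let $\varepsilon=1/(32d)$. Choose a maximal set of points $x_i\in W$ for which the sets $x_i+\varepsilon M(x_i)$ are disjoint. An Auerbach basis gives a centred parallelotope $\Pi_i$ with $\Pi_i\subset M(x_i)\subset d\,\Pi_i$. Put $T_i=x_i+\Pi_i/8$.

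By maximality and (3.2), the sets $x_i+4\varepsilon M(x_i)\subset T_i$ cover $W$. Also $4T_i\subset x_i+\frac12M(x_i)\subset D_0$, which proves (ii).

If $4T_j$ meets $4T_i$, then $\frac13M(x_i)\subset M(x_j)\subset3M(x_i)$ and $x_j+\varepsilon M(x_j)\subset x_i+4M(x_i)$. Comparing volumes bounds the number of such $j$. Points of $T_i$ have depth in $[t/4,3t]$ by (3.2), so $\sum|T_i|\lesssim t$.

It remains to count the $T_i$. Each satisfies $\int_{T_i}|M(z)|^{-1}dz\gtrsim1$. Let $h$ be the support function of $D_0$. Comparison with a parallelotope, followed by the Rogers–Shephard inequality $|L-L|\le\binom{2d}{d}|L|$ for $L=(D_0-z)^\circ$, gives
$$|M(z)|^{-1}\lesssim|M(z)^\circ|\lesssim|(D_0-z)^\circ|\asymp\int_{1\le|u|\le2}(h(u)-z\cdot u)^{-d}\,du.$$

We claim that the pairs $(z,u)$ with $z\in D_0$, $1\le|u|\le2$ and $h(u)-z\cdot u\le s$ have measure $\lesssim s^{(d+1)/2}$. We may assume $s<1/4$. Fix $p=z+u$, which ranges over a bounded set, and let $q$ be the point of $D_0$ nearest to $p$. Then
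$$s\ge(q-z)\cdot u=(q-z)\cdot(p-q)+|q-z|^2,$$
and both terms are nonnegative. Thus $|q-z|\le\sqrt s$ and $|p-q|\ge1/2$. So $z$ lies in a fixed ball of radius $\sqrt s$ and a fixed slab of width $2s$, proving the claim.

On the $T_i$ we have $h(u)-z\cdot u\ge t/4$. Summing over dyadic $s\ge t/4$ yields $\#\mathcal F\lesssim\sum_s s^{-d}s^{(d+1)/2}\lesssim t^{-(d-1)/2}$. □

*Proof of Theorem 3.1.* Put $t_0=\max\{1/\kappa,N^{-2/n}\}$. The right-hand side of (3.1) equals $t_0^{-1/d}N^{-2/d}$.

*Lower bound.* Use (2.3) and (2.4) with $\delta=\delta_0t_0$ and $\#U\asymp\delta^{-(d-1)/2}$. Each cell has volume $\asymp\delta^{n/2}$, and their union has volume $\asymp\delta$. By averaging over $z\in B^d$, we can choose $z$ so that the cells contain at most $C\delta N$ nodes.

Since $\delta^{n/2}N\gtrsim1$, there is an integer $k\asymp(\delta^{n/2}N)^{1/d}$ with $k^d\,\#U\ge2C\delta N$. In the coordinates of each cell, take $k^d$ disjoint balls of radius $c/k$. At least half of all these balls contain no node. Placing a nonnegative bump of height $\asymp k^{-2}$ on each empty ball gives a function $\phi$ as in Lemma 2.1. It vanishes at every node, and
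$$\int\phi\gtrsim\delta k^{-2}\asymp t_0^{-1/d}N^{-2/d}.$$
The bodies $K$ and $K_0$ give the same data. Every estimator therefore has error $\gtrsim t_0^{-1/d}N^{-2/d}$ on one of them.

*Upper bound.* Corollary 2.3 covers $n=2$, so let $d\ge2$. Let $Y$ be a Poisson process of intensity $N$. For each parallelotope $T$, an affine change of variables in Lemma 3.2 gives a variable $Z_T$ determined by $Y\cap3T$, with $\gamma=2^{-d}N|T|$.

A family from Lemma 3.3 splits into boundedly many subfamilies in which the sets $4T$ are disjoint. Independence and Hölder's inequality give $\mathbb E\exp(c\sum_{T\in\mathcal F}Z_T)\le C^{\#\mathcal F}$. Apply Markov's inequality and a union bound over all listed families and all dyadic $t\le1$. We obtain a realization with $\#(Y\cap2I)\lesssim N$ and
$$\sum_{T\in\mathcal F}Z_T\lesssim t^{-(d-1)/2}$$
for all these families at once. Use the nodes $Y\cap2I$ in every chart.

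Let $g\ge0$ be convex and $\kappa$-Lipschitz, and put $D=2I\cap\{g\le3\}$. By the two lemmas and Hölder's inequality, the integral of $\min\{1,\bar g-g\}$ over the points of $D$ of depth in $[t,2t]$ is at most a constant times
$$\sum_T|T|\Big(\frac{Z_T}{N|T|}\Big)^{2/d}\le N^{-2/d}\Big(\sum_T|T|\Big)^{1-2/d}\Big(\sum_TZ_T\Big)^{2/d}\lesssim t^{-1/d}N^{-2/d}.$$
We sum this over dyadic $t\ge t_0/2$.

Every point of $I\cap\{g\le2\}$ has depth at least $1/\kappa$ in $D$. Points of depth less than $t_0$ therefore matter only if $t_0=N^{-2/n}$. In that case their volume is $\lesssim t_0=t_0^{-1/d}N^{-2/d}$. Hence
$$\int_{I\cap\{g\le2\}}\min\{1,\bar g-g\}\lesssim t_0^{-1/d}N^{-2/d}.$$
Applying this to the functions $2^{-j}g$ in (2.1) proves the bound with $CN$ directions. Finally, replace $N$ by $N/C$, the case of bounded $N$ being trivial. □

## 4. IMPLICATIONS FOR THE NUCLEATOR IN THREE DIMENSIONS

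From now on $n=3$. For $N\ge\kappa^3$, Theorem 3.1 gives the optimal error $R^3\sqrt\kappa/N$. No Nucleator attains it uniformly in $\kappa$.

**Theorem 4.1.** *Let $n=3$, $\kappa=R/r\ge2$ and $N\ge\kappa^3$. Then*
$$e_N^{\rm nuc}(\mathbb K(r,R))\gtrsim\frac{R^3\sqrt\kappa\,\log\kappa}{N}.$$

The proof is deferred to the end of the paper. Together with Corollary 2.3, the theorem places the Nucleator's dependence on $\kappa$ between $\sqrt\kappa\log\kappa$ and $\kappa$. We do not determine its exact order.

For symmetric bodies, both errors can be determined up to logarithms. The exponent $3/4$ below is that of the spherical cap discrepancy, and we adapt the Fourier and stratified-sampling methods used for that problem (Beck, 1984; Beck and Chen, 1987).

**Theorem 4.2.** *Let $\mathbb K_s(R)$ be the class of origin-symmetric convex bodies in $RB^3$. For $N\ge2$,*
$$R^3N^{-1}\lesssim e_N(\mathbb K_s(R))\lesssim R^3N^{-1}\log N,$$
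$$R^3N^{-3/4}\lesssim e_N^{\rm nuc}(\mathbb K_s(R))\lesssim R^3N^{-3/4}\log N.$$
*The first upper bound holds for $\lambda_3(K_X)$ with a suitable $X$.*

Both lower bounds for the Nucleator start from an observation that holds for arbitrary real weights. Write $B=B^2$. Fix a smooth $\chi$ supported in $3B$ and equal to $1$ on $2B$. Fix a smooth radial $\psi$ supported in the interior of $B$, with $\int\psi=1$. With $\mu$ from (2.2), put $\sigma=\chi\mu$ and $h=(2N)^{-1/2}$. For a positive definite matrix $P$ with $\det P=h^2$ and $\|P\|\le1$, put
$$\psi_P=h^{-2}\psi(P^{-1}\cdot),\qquad F_P=\sigma*\psi_P.$$
If $y\in B$ and $y+PB$ contains no node, then $F_P(y)=-1$. The nodes exclude an area of at most $N\pi h^2=\pi/2$, so
$$|\{F_P=-1\}|\ge\pi/2. \tag{4.1}$$

*Proof of Theorem 4.2.* *Lower bounds.* By symmetry, we may assume that all directions have $x_3\ge0$. We use the mirrored version of Lemma 2.1. It doubles the change in volume, so we halve the weights in (2.2).

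For $u\in S^1$, $|t|\le4$ and $0<\delta\le1$, consider the ellipsoid with gauge
$$G_0(x)=\big(4|x|^2+\delta^{-2}(x'\cdot u-tx_3)^2\big)^{1/2}.$$
Take the single cell $y=(t+2\delta\xi_1)u+8\xi_2u^\perp$, $|\xi|\le1$, where $u^\perp$ is now a unit normal to $u$. On this cell,
$$g_0^2=4+4(t+2\delta\xi_1)^2+4\xi_1^2+256\xi_2^2.$$
This is a uniformly bounded, uniformly positive definite quadratic form in $(\xi,1)$. So Lemma 2.1 applies with $a\lesssim1$. For $\delta=1$, the bump construction in Theorem 3.1, with $k\asymp\sqrt N$, gives $e_N\gtrsim1/N$.

Now suppose that a Nucleator has worst-case error $E$, and take $\delta=h$. Put $\psi_1(t)=\int\psi(t,s)\,ds$ and
$$f_u(t)=\int\psi_1\big((y\cdot u-t)/h\big)\,d\sigma(y).$$
In cell coordinates, $\chi(y)\psi_1(2\xi_1)$ and $\chi(y)\psi_1'(2\xi_1)$ are bounded multiples of members of $\mathcal B$. Therefore $|f_u|+h|f_u'|\lesssim E$, and $f_u$ vanishes for $|t|>4$. Moreover, $|\hat f_u(\varrho)|=h|\hat\sigma(\varrho u)\hat\psi(h\varrho u)|$. Use (4.1) with $P=h\,\mathrm{Id}$, Plancherel's theorem, and $|\varrho|\le h^{-1}(1+h^2\varrho^2)$ to get
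$$1\lesssim\|F_P\|_2^2\asymp h^{-2}\int_{S^1}\!\int_{\mathbb R}|\hat f_u(\varrho)|^2|\varrho|\,d\varrho\,du\lesssim h^{-3}E^2.$$
Hence $E\gtrsim N^{-3/4}$.

*Upper bound for the hull.* Linear images of circular cones are defined by one linear and one quadratic inequality, so they form a class of finite VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there is a set $X$ of at most $N$ directions meeting every such cone of solid angle at least $CN^{-1}\log N$.

By John's theorem, $K=SK'$ with $S$ linear and $K'\in\mathbb K(1/2,1)$. Since $S(B^3/2)\subset B^3$, the image under $S$ of a circular cone of angle $\alpha\le1$ has solid angle $\gtrsim|\det S|\alpha^2$. Thus, for the directions of $S^{-1}X$, no cube of side $\ell$ is exposed once $\ell^2\ge C\log N/(N|\det S|)$.

Take the least such dyadic $\ell\le2$. Lemma 2.2 and (2.1) show that the hull misses a volume $\lesssim\ell^2$ of $K'$. Applying $S$ gives $\lambda_3(K\setminus K_X)\lesssim N^{-1}\log N$. If there is no such $\ell$, then $\lambda_3(K)\lesssim|\det S|\lesssim N^{-1}\log N$ already.

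*Upper bound for the Nucleator.* In each chart, replace the midpoints in Corollary 2.3 by independent uniform points of the squares, each with weight $\ell^2$ in the chart.

First consider bodies containing $N^{-1}B^3$, with the metric $\sup|\log(G/G')|$. They have $\varepsilon$-nets of logarithmic size $\lesssim\log N+1/\varepsilon$. Indeed, rounding the matrix of the John ellipsoid gives one of $N^C$ linear maps that places the body between $B^3/2$ and $2B^3$. The metric is linearly invariant, and Bronshtein's theorem applies to the images.

The function $f=g^{-3}\le1$ has convex superlevel sets, and the boundary of each meets $O(\sqrt N)$ squares. Integrating over the level gives $\sum_Q\operatorname{osc}_Qf\lesssim\sqrt N$. For two bodies at distance $O(\varepsilon)$, it follows that
$$\sum_Q\big(\operatorname{osc}_Q(f-f')\big)^2\lesssim\varepsilon\sqrt N.$$
Apply Hoeffding's inequality to the members of the $1$-net, and to the differences between nearby members of successive nets, for dyadic $\varepsilon\in[1/N,1]$. A union bound gives a realization whose error, on all these bodies, is
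$$\lesssim N^{-1}+N^{-3/4}\sum_\varepsilon\sqrt{\varepsilon\log N+1}\lesssim N^{-3/4}\log N.$$

Any remaining symmetric body lies in a set $\{x\in B^3:|x\cdot u|\le1/N\}$. This set belongs to the class just treated and has volume $O(1/N)$. The weights are positive, so monotonicity completes the proof. □

We finish with the deferred proof. As in Roth (1954), the logarithm comes from adding the contributions of test sets with equal area and different aspect ratios. Step 2 is an analogue of the weak-type estimates of Cohen *et al.* (2003).

*Proof of Theorem 4.1.* Let $E$ be the worst-case error of a given Nucleator. Put $\delta=\delta_0/\kappa$, and let $U\subset S^1$ be a largest equidistant $3\sqrt\delta$-separated set. Then $\#U\asymp\delta^{-1/2}$ and $\det A_u=\delta^{3/2}$.

*Step 1: representing the error by measures.* Put
$$\mathcal D(p,u)=\sup_{\phi\in\mathcal B}\big|\mu\big(\phi(A_u^{-1}(\cdot-p))\big)\big|.$$
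The cells (2.4) can be perturbed independently and with either sign. Thus $\sum_u\mathcal D(z+u,u)\lesssim E$ for $|z|\le5$. Integration over $z$ gives $\sum_u\int_{4B}\mathcal D(p,u)\,dp\lesssim E$.

For a Schwartz function $f$, let $[f]_u(y)$ be the largest absolute value of a partial derivative of order at most two of $\xi\mapsto f(y+A_u\xi)$ at $0$. The identity
$$\chi f=\delta^{-3/2}\int_{4B}\psi\big(A_u^{-1}(\cdot-p)\big)\,\chi f\,dp$$
shows that $|\sigma(f)|\lesssim\delta^{-3/2}\sup[f]_u\int_{4B}\mathcal D(p,u)\,dp$. Apply the Hahn–Banach and Riesz theorems to the vector of these six derivatives. They give positive measures $\nu_u$ with
$$|\sigma(f)|\le\int[f]_u\,d\nu_u,\qquad\sum_u\nu_u(\mathbb R^2)\lesssim\delta^{-3/2}E. \tag{4.2}$$

*Step 2: a bound over all scales at once.* For $\tau=(u,s)$ with $u\in U$ and $s\in\{1,\frac12,\frac14,\dots\}$, put $L_\tau=sA_u$ and
$$m_\tau(y)=\sup_{t\ge s}\frac{\nu_u(y+tA_uB)}{t^4\delta^{3/2}}.$$
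Enlarging the ellipse gives
$$m_\tau(y')\le\big(1+|L_\tau^{-1}(y-y')|\big)^4m_\tau(y). \tag{4.3}$$

Fix $u$ and $\theta>0$. The ellipses $y+tA_uB$ of $\nu_u$-measure greater than $\theta t^4\delta^{3/2}$ have bounded size. By Vitali's lemma, there is a disjoint subfamily $y_i+t_iA_uB$ such that each of the ellipses meets a member with $t_i\ge t/2$. If $m_\tau(y)>\theta$, then $s\le2t_i$ and $y\in y_i+3t_iA_uB$ for some $i$. Consequently,
$$\sum_ss^2|\{m_\tau>\theta\}|\lesssim\sum_it_i^4\delta^{3/2}\le\nu_u(\mathbb R^2)/\theta.$$
The function $\Psi(\theta)=\min\{\theta^2,\theta^{1/2}\}$ satisfies $\int_0^\infty\Psi'(\theta)\theta^{-1}d\theta<\infty$. Hence
$$\sum_\tau s^2\int\Psi(m_\tau)\lesssim\delta^{-3/2}E. \tag{4.4}$$

*Step 3: decomposition in frequency.* For $v\in S^1$ and $h\kappa^{-1/4}\le\alpha\le h$, let $P$ multiply $v$ by $\alpha$ and $v^\perp$ by $h^2/\alpha$. Then (4.1) applies, and
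$$\sqrt\delta\,\|P\|\le\alpha=\min_{|e|=1}|Pe|. \tag{4.5}$$

Take a smooth polar partition of unity $\hat\eta_0+\sum_\tau\hat\eta_\tau=1$. Here $\hat\eta_0(\xi)$ is a fixed radial cutoff evaluated at $\delta\xi$. The function $\hat\eta_\tau$ is supported where $\frac12\le s\delta|\xi|\le2$ and the angle between $\xi$ and $u$ is at most $2\pi/\#U$. With the usual product of radial and angular cutoffs, the functions $\hat\eta_\tau(L_\tau^{-1}\cdot)$ have uniformly bounded supports and derivatives. Choose $\tilde\eta_\tau$ with the same bounds, whose Fourier transforms equal $1$ on the support of $\hat\eta_\tau$ and have boundedly overlapping supports. Put $F_0=F_P*\eta_0$ and $F_\tau=F_P*\eta_\tau$.

By (4.2), $\|F_0\|_1\lesssim\delta^{-1}\min_u\nu_u(\mathbb R^2)\lesssim\kappa^2E$. If $E\gtrsim\kappa^{-2}$, the theorem follows from $N\ge\kappa^3$. We may therefore assume $\|F_0\|_1\le1/2$ for every $P$. Then (4.1) gives
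$$\Big|\Big\{\Big|\sum_\tau F_\tau\Big|\ge\tfrac12\Big\}\Big|\ge\frac\pi2-1. \tag{4.6}$$

Let $\xi_\tau=u/(s\delta)$. By (4.5), we have $\|PL_\tau^{-1}\|\lesssim|P\xi_\tau|$, and $|P\xi|\asymp|P\xi_\tau|$ on the support of $\hat\eta_\tau$. Write $\psi_P*\eta_\tau=(\det L_\tau)^{-1}k(L_\tau^{-1}\cdot)$, so that
$$\hat k(\zeta)=\hat\psi(PL_\tau^{-1}\zeta)\,\hat\eta_\tau(L_\tau^{-1}\zeta).$$
Since $\hat\psi$ is a Schwartz function, each derivative of $\hat k$ is $O((1+|P\xi_\tau|)^{-4})$. Its support is uniformly bounded. So the derivatives of $k(y)$ of order at most two are $\lesssim(1+|P\xi_\tau|)^{-4}(1+|y|)^{-5}$. Now (4.2) yields
$$|F_\tau(y)|\lesssim(1+|P\xi_\tau|)^{-4}\sum_{j\ge0}2^{-5j}\,\frac{\nu_u(y+2^jsA_uB)}{s^4\delta^{3/2}}.$$
Thus $|F_\tau|\le H_\tau$, where $H_\tau=C(1+|P\xi_\tau|)^{-4}m_\tau$.

*Step 4: orthogonality after truncation.* We claim that
$$\Sigma(P):=\sum_\tau\int\min\{1,H_\tau\}^2\gtrsim1. \tag{4.7}$$
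We may assume that $\Sigma(P)$ is finite. The set $\Omega=\bigcup_\tau\{H_\tau>1\}$ has area at most $\Sigma(P)$. Split $F_\tau=F'_\tau+F''_\tau$, where
$$F'_\tau=\tilde\eta_\tau*(F_\tau\mathbf 1_{\{H_\tau\le1\}}),\qquad F''_\tau=\tilde\eta_\tau*(F_\tau\mathbf 1_{\{H_\tau>1\}}).$$
Bounded overlap in frequency gives $\|\sum F'_\tau\|_2^2\lesssim\Sigma(P)$.

For $y\notin\Omega$, inequality (4.3) gives $|F_\tau(y')|\le(1+|L_\tau^{-1}(y-y')|)^4$ for all $y'$. The rapid decay of $\tilde\eta_\tau$ then implies
$$\sum_\tau\int_{\Omega^c}|F''_\tau|\lesssim\sum_\tau|\{H_\tau>1\}|\le\Sigma(P).$$
By Chebyshev's inequality, the set in (4.6) has area $\lesssim\Sigma(P)$. This proves (4.7).

*Step 5: averaging over the shapes $P$.* Integrate (4.7) against $dP=dv\,d\alpha/\alpha$, which has total mass $\frac\pi2\log\kappa$. The inequality $|P\xi_\tau|\le t$ forces $\alpha\le ts\delta$ and $|u\cdot v^\perp|\le ts\delta\alpha/h^2$. The set of such $P$ therefore has measure
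$$\lesssim\int_0^{ts\delta}\frac{ts\delta\alpha}{h^2}\,\frac{d\alpha}\alpha\asymp Nt^2s^2\delta^2.$$
Splitting dyadically according to $|P\xi_\tau|$, we obtain at each point
$$\int\min\{1,H_\tau\}^2\,dP\lesssim Ns^2\delta^2\sum_{j\ge0}4^j\min\{1,2^{-4j}m_\tau\}^2\lesssim Ns^2\delta^2\,\Psi(m_\tau).$$
Together with (4.7) and (4.4), this gives
$$\log\kappa\lesssim N\delta^2\sum_\tau s^2\int\Psi(m_\tau)\lesssim N\sqrt\delta\,E.$$
Since $\delta=\delta_0/\kappa$, the theorem follows. □
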